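# Heterogeneous Multi-Player Bandits Robust to Selfish Players and Adversarial Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-player bandits model radios that share channels: players who pull the same arm collide and earn nothing. Boursier and Perchet (2020) gave an algorithm from which a selfish player cannot profitably deviate, provided that all players have similar arm means. They left the case of arbitrary means open. We settle it with a decentralized algorithm, REAUDIT. For arbitrary means it has $O(\log T)$ regret against Random Serial Dictatorship, is an $O(\log T)$-Nash equilibrium, and is stable in their sense. The regret and equilibrium guarantees degrade by only $\tilde O(C)$ when outside attackers cause an unknown number $C$ of collisions. The algorithm builds on the synchronous restarts of Mahesh, Rangi, Xu and Tran-Thanh (2022), and makes restarting unprofitable for every player.

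## 1 Introduction

Multi-Player Multi-Armed Bandits (MP-MAB) are a standard model of decentralized spectrum access. Arms are channels and players are radios. The players learn the quality of the channels while avoiding each other, and collisions are their only means of communication.

In practice, the quality of a channel depends on the player, and each player cares about her own reward. These two features are hard to handle together. No algorithm can learn the welfare-maximizing matching and also be an $o(T)$-Nash equilibrium (Boursier and Perchet, 2020). The appropriate benchmark is Random Serial Dictatorship (RSD), in which the players take their favourite remaining arms in a uniformly random order (Abdulkadiroğlu and Sönmez, 1998).

To play RSD, the players must exchange their preferences. A selfish player can jam these messages, impersonate their senders, or keep another player from ever sampling an arm. Collisions do not reveal who she is, and the others do not know which arms she values, so it is unclear how to deter her. This paper shows that she can be deterred whatever the means are.

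| Algorithm | Means | One selfish player | $C$ adversarial collisions |
|---|---|---|---|
| SIC-GT (Boursier and Perchet, 2020) | common | $O(\log T)$-Nash, stable | regret $\Omega(T)$ with $C=O(\log T)$ |
| RSD-GT (Boursier and Perchet, 2020) | nearly common | $O(\log T)$-Nash, stable | no guarantee |
| RESYNC (Mahesh et al., 2022) | common | gains $\Omega(T)$, Proposition 1 | regret $\tilde O(C)$ |
| REAUDIT (this work) | arbitrary | $O(\log T)$-Nash, stable | regret and gain $\tilde O(C)$ |

*Table 1: Dependence on $T$ and $C$. SIC-GT and RSD-GT also observe an arm's draw during a collision. The other two algorithms do not.*

### 1.1 Related work

The closest work is Boursier and Perchet (2020). Their RSD-GT answers a detected deviation with permanent punishment. Its equilibrium guarantee requires each player's mean on each arm to be within a factor $1\pm\delta$ of a common value, where
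$$\Big(\frac{1+\delta}{1-\delta}\Big)^2\Big(1-\frac1K\Big)^{N-1}<1$$
for $N$ players and $K$ arms. This forces $\delta<1/4$ and $\delta=O(N/K)$. They remark that punishment seems impossible for general means, and ask whether robust algorithms exist there. Xu et al. (2023) obtain equilibrium and stability for shareable arms with common means.

Mahesh et al. (2022) study cooperative players under attack. An attacker can add a collision but cannot erase one, a fact that Boursier and Perchet also use. Hence a call to restart cannot be suppressed, and their algorithm RESYNC recovers from each attack in a bounded number of epochs. This mechanism is our starting point. Magesh and Veeravalli (2025) handle attacks with heterogeneous means, assuming obedient players and a protected one-bit channel.

We borrow several other tools:

- Probing a channel to expose a false identity is the radio resource test of Newsome et al. (2004).
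- Our agreement step uses grades in the spirit of Feldman and Micali (1997), and private coins as in Ben-Or (1983).
- A statistical review followed by finite punishment goes back to Radner (1985). Costly opening phases appear in repeated games with restarts (see Fleischmann et al., 2025), and RSD-GT uses random inspections.
- Liu et al. (2020) report optimistic rankings to a matching mechanism.

### 1.2 Contributions

- We show that a selfish player can exploit the restarts of RESYNC for a linear gain.
- We give a protocol by which anonymous players agree on their reported preferences. A selfish player can neither remove another player's report nor register two of her own.
- We construct a finite punishment that works for arbitrary means, without knowing them or who caused the restart.
- We prove logarithmic regret, equilibrium and stability for REAUDIT, which answers the question of Boursier and Perchet. The algorithm needs no ranks, no shared randomness, and no knowledge of the gaps or of $C$.

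Proofs of the upper bounds appear in Appendix A.

## 2 Preliminaries

There are $N$ players, $K$ arms and $T$ rounds, with $2\le N\le K$ and $3\le K\le T$. These numbers are known. Appendix B treats $K=2$ and unknown $N$.

Player $i$'s draws from arm $k$ lie in $[0,1]$, are i.i.d. over rounds, and have mean $\mu^i_k$. She receives and observes the draw only if she is alone on the arm. She always observes whether she collided. We call the absence of a collision *silence*. Let $\mathrm{Rew}_i$ be the sum of the means of her silent pulls.

Each player's means are distinct, $\mu^i_{(1)}>\dots>\mu^i_{(K)}$, and otherwise arbitrary. Put
$$\Delta=\min_i\ \min_{p\le \min(N,K-1)}\big(\mu^i_{(p)}-\mu^i_{(p+1)}\big),\qquad \Delta_0=\min\big(\Delta,\ \min_i\mu^i_{(N)}\big).$$
If $K>N$, then $\Delta_0=\Delta$.

Players who follow the algorithm are *defenders*. At most one of the $N$ players, denoted $d$, is *selfish* and behaves arbitrarily. There may also be any number of outside *attackers*. The selfish player and the attackers are the *opponents*. They may collude or stay quiet. They know all means and the entire past, but not the current round's draws or the defenders' current coins.

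An attacker shares an arm with a defender in at most $C$ rounds. Collisions caused by $d$ are unlimited.

For an order $\sigma$ of the players, let $M^*_\sigma$ be the matching in which each in turn takes her best remaining arm. Let $U_i$ be the average of $\mu^i_{M^*_\sigma(i)}$ over all $\sigma$. The regret of player $i$ is
$$R^i_T=TU_i-\mathbb E\,\mathrm{Rew}_i .$$
The sum over $i$ is the RSD-regret of Boursier and Perchet.

We use their two notions of robustness, which concern the game without attackers. An algorithm is an *$\varepsilon$-Nash equilibrium* if no unilateral deviation raises the deviator's expected reward by more than $\varepsilon$. It is *$(\alpha,\varepsilon)$-stable* if every unilateral deviation that costs another player at least $l\ge0$ in expectation costs the deviator at least $\alpha l-\varepsilon$.

## 3 Limits of Existing Algorithms

Permanent punishment is fragile: Mahesh et al. (2022, Proposition 3) force linear regret on SIC-GT with $O(K^2\log T)$ collisions. Restarting has the opposite weakness.

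**Proposition 1.** *RESYNC is not an $o(T)$-Nash equilibrium, even for common means.*

*Proof.* Take two players and four arms with means $1,\ 0.1,\ 0.05,\ 0.01$. Following RESYNC, each player alternates between the two best arms and earns $(0.55+o(1))T$. Suppose that one always pulls arm 1. The other never observes that arm, so she explores forever. She hops over all four arms in a $1-o(1)$ fraction of each epoch. The deviator therefore earns at least $(0.75-o(1))T$. ∎

Capping the number of restarts is no remedy, since an anonymous deviator can exhaust the cap. We allow unlimited restarts and make them unprofitable.

## 4 The REAUDIT Algorithm

### 4.1 Description of REAUDIT

Time is divided into epochs of $B$ rounds. A defender spends each epoch in either the *restart* phase or the *exploitation* phase. She begins in the restart phase.

A *card* consists of an ordered list of $N$ distinct arms, a tag in $[T^4]$, and a bit called *ready*. Fix a total order on the set $\mathcal X$ of cards. Let $L$ be the least multiple of $N!$ with $L\ge\log(T^4|\mathcal X|)$, so that
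$$L=O(\log T+N\log K+N!).$$
Set
$$\rho_1=8^{-12},\quad \rho_2=\frac{\rho_1}{2K^2},\quad n_j=\frac{KL}{\rho_j^2},$$
$$B=9KL+n_1+(3N+1)n_2,\quad Q=160NK^2,\quad m=\frac{n_2}{10K^2}.$$
The constants are not optimized. We have $B=O(NK^5L)$ and
$$9KL+n_1\le m,\qquad 3Nn_2\le B\le 4Nn_2,\qquad Qm\ge4B. \tag{1}$$

**Rankings.** Every silent pull provides a sample. The index of each arm starts at $+\infty$. When its number of samples reaches a checkpoint $s=2^r\lceil\log T\rceil$, $r\ge0$, the index becomes the minimum of its old value and $\hat\mu+\sqrt{2\log T/s}$. A defender's *ranking* lists her $N$ arms of largest index in decreasing order, with ties broken by arm number.

**Schedules.** The *schedule* of a list of cards cycles through all orders of those cards in a fixed way. Each order lasts for a *block* of $K$ rounds. In that order, each card takes the first available arm of its ranking. A defender following the schedule pulls the arm assigned to her card.

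**Roll call.** This subroutine takes a set $\mathcal Y$ of cards, a probability $\rho$, and a word $w_y\in([K]\cup\{*\})^n$ for each $y\in\mathcal Y$, where $n=KL/\rho^2$. The arm $w_y(t)$ is the *post* of $y$ in round $t$. If $w_y(t)=*$, the card *roams*. The *level* of a number $u\ge0$ is the least integer $r\ge0$ with $u\le8^r\rho$.

```
RollCall(Y, w, ρ), run by the owner of card x
for t = 1, ..., n:
    with probability ρ, listen:
        pull a uniformly random arm k
        if k is silent and k ≠ w_x(t):
            give a strike to every y with w_y(t) = k
    otherwise:
        pull w_x(t), or a uniformly random arm if w_x(t) = *
score(y) ← K · strikes(y) / (ρ n)
Top(q)   ← the q cards of least score, with x first
z        ← level of the N-th least score
verdict  ← Vote(keep if z ≤ 5, drop otherwise)
if z ≤ 3 or verdict = keep, return Top(N); else return Top(N−1)
```

The defender is *firm* if $z\le3$. Her roll call is *clear* if $z\le7$ and every card outside $\mathrm{Top}(N)$ has a score of level at least 10.

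**Vote.** This takes $4KL$ rounds. If $N=2$, a defender waits on arm 1 and her verdict is her vote. Otherwise she acts as the first or second *leader* if her card is first or second, in the fixed order, within her $\mathrm{Top}(N-1)$.

1. For $KL$ rounds, a leader pulls arm 1 if her vote is keep and arm 2 if it is drop. After each silence she redraws her vote uniformly. Non-leaders pull arm 3. A leader's final vote is her verdict.
2. For $3KL$ rounds, the $j$-th leader pulls arm $j$ if her verdict is keep, and arm 3 otherwise. Non-leaders pull uniformly random arms. A non-leader's verdict is drop if she hears silence on arm 1 or 2, and keep otherwise.

**Restart phase.** The defender writes a card with her current ranking and a fresh uniform tag. She marks it ready if this is at least her $Q$-th consecutive epoch in the restart phase. Four sub-phases follow.

1. *Alarm* ($KL$ rounds). She pulls arms $1,\dots,K$ cyclically.
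2. *Registration* ($n_1+4KL$ rounds). She obtains a list from $\mathrm{RollCall}(\mathcal X,w,\rho_1)$. The words $w_y\in[K]^{n_1}$ are fixed in advance and are *separating*: for any distinct cards $x,y,h_1,\dots,h_{N-1}$, in at least $n_1/27$ rounds the posts of $x$ and $y$ differ from each other and from those of all the $h_j$.
3. *Audit* ($n_2+4KL$ rounds). If her list has $N-1$ cards, she waits on arm 1. Otherwise she numbers its cards $1,\dots,N$ in the fixed order, and replaces the list by the output of a roll call on these cards with probability $\rho_2$. Its rounds cycle through the pairs $(r,s)\in[N]\times[K]$. Card $r$ roams, and each card $c\ne r$ has post $c+s \pmod K$.
4. *Payout* ($3Nn_2$ rounds). If her list has $N-1$ cards, she pulls uniformly random arms for the first $n_2$ rounds. In all other rounds she follows the schedule of her list.

She moves to exploitation if her list has $N$ cards, all are ready, her registration was clear, and her ranking still equals the one on her card. Otherwise she restarts again.

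**Exploitation phase.** The defender follows the schedule of her list, apart from occasional inspections. The first $KL$ rounds of the epoch form the *alarm window*.

A triple $(c,k,k')$ is *due* in a block outside the window if that block assigns arm $k$ to card $c$ and leaves arm $k'$ unassigned. Its count $j$ is the number of blocks in which it has been due since the defender last entered exploitation, including the current block.

In round $c$ of such a block, the owner of card $c+1\pmod N$ may *inspect* card $c$ by pulling its arm. She does so with probability $\max 2/(j+1)$, taken over the due triples $(c,\cdot,\cdot)$. If there are none, she does not inspect.

A defender restarts in the next epoch if she collided in the alarm window, heard silence in an inspection, or has a ranking different from the one on her card.

### 4.2 Analysis of the REAUDIT Algorithm

Write
$$\varepsilon_C=\frac{NK\log T}{\Delta^2}+N^2K^7L\Big(C+NK^2\log\frac2\Delta\Big).$$
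For a fixed instance this is $O((1+C)\log T)$, and the coefficient of $\log T$ is polynomial in $N$, $K$ and $1/\Delta$. Implied constants in Theorems 1–3 are absolute.

**Theorem 1.** *If all $N$ players run REAUDIT, then $R^i_T\le O(\varepsilon_C)$ for every $i$.*

The lemmas below hold on one event $\mathcal G$ of probability $1-O(1/T)$.

We first bound the cost of learning. A defender *errs* in a scheduled round if she is not assigned her truly best arm among those available at her turn. Let $W$ count the rounds in which an erring defender pulls her assigned arm in silence.

**Lemma 1.** *We have $W\le NK(16\log T/\Delta^2+B)$. The defenders' rankings change at most $J=O(NK^2\log(2/\Delta))$ times in total.*

Next we consider the roll call. The *vacancy* $a(y)$ is the fraction of its $n$ rounds in which $y$ has a post that is neither a defender's post nor pulled by an opponent. A defender's card has vacancy zero whatever the opponents do. Since the opponents cannot predict who listens, all defenders measure vacancies alike.

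**Lemma 2.** *Suppose that all defenders run the same roll call. For every defender and card, the levels of the score and of the vacancy differ by at most one, even under attack.*

An epoch is in state RESTART or EXPLOIT if all defenders are in the corresponding phase, and in state DESYNC otherwise. It is *attacked* if an attacker collides with a defender during it. Let $H$ be the set of the defenders' cards.

**Lemma 3.** *In each roll call of an unattacked RESTART epoch, all defenders return the same list. Without a selfish player, it is $H$. With one, it is either $H$ or $H\cup\{x\}$ with $a(x)\le8^6\rho$. If it has $N$ cards, every defender's roll call is clear.*

Finally, we follow the state over epochs, as in the analysis of RESYNC. An epoch is *disturbed* if it is attacked or some defender's ranking changes during it. There are at most $D=C+J$ such epochs. A *stretch* is a maximal run of EXPLOIT epochs. Let $S$, $A$ and $Y$ count the stretches, the RESTART epochs and the DESYNC epochs.

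**Lemma 4.**

1. *Throughout a stretch, all defenders hold the same list of $N$ cards, and it contains $H$. Moreover, $A\ge QS$.*
2. *$Y\le S+ND$.*
3. *Without a selfish player, $S\le D+1$ and $A\le(D+1)Q+D$.*

Each disturbance thus costs $O(QB)=O(N^2K^7L)$ rounds, which leads to Theorem 1.

## 5 Robustness to a Selfish Player

**Theorem 2.** *If all players other than $d$ run REAUDIT, then for every strategy of the opponents,*
$$\mathbb E\,\mathrm{Rew}_d\le TU_d+O(\varepsilon_C).$$

The proof has two steps. First consider a scheduled round in which all defenders use the same list, either $H$ or $H\cup\{x\}$. The current order of the cards defines an order $\sigma$ of the players. Here $d$ takes the place of $x$, or comes last if there is no $x$. The round is *regular* if it has no inspection, has no collision between an attacker and a defender, and is not counted in $W$.

**Lemma 5.** *In a regular round, if $d$ is alone on her arm then no defender errs. Unless $d$ is alone on $M^*_\sigma(d)$, she earns at most $\mu^d_{M^*_\sigma(d)}-\Delta_0$.*

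Second, a restart leaves $d$ two options. If she obeys the audit, she gets no arm more than a $1/N$ fraction of the time, and the roaming defenders collide with her. If she disobeys, her card is dropped and she picks last throughout the payout. Both options are worth less than $U_d$ per round.

**Lemma 6.** *In an unattacked RESTART epoch containing $W'$ of the rounds counted in $W$, player $d$ earns at most $BU_d-m\mu^d_{(1)}+W'$.*

There is one more way for $d$ to harm others at no cost to herself. She can claim an arm that they want, and then play an unassigned arm that she prefers. The inspections prevent this.

**Theorem 3.** *There is $\alpha\in[0,1]$ with $\alpha=\Omega(\Delta_0/(NK^2))$ such that, without attackers, every strategy of $d$ and every defender $i$ satisfy*
$$\alpha R^i_T\le R^d_T+O(\varepsilon_0).$$

**Corollary 1.** *For arbitrary means, REAUDIT has RSD-regret $O(N\varepsilon_0)$, is an $O(\varepsilon_0)$-Nash equilibrium, and is $(\alpha,O(\varepsilon_0))$-stable.*

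*Proof.* Theorem 2 also applies when $d$ follows the algorithm. With Theorem 1, it shows that every player $i$ earns $TU_i\pm O(\varepsilon_0)$ when nobody deviates. Comparing this with Theorems 2 and 3 gives the claims. ∎

## 6 Lower Bounds

Standard arguments show that the order of Theorem 1 in $T$ is optimal, and that its order in $C$ is optimal up to a logarithmic factor.

**Proposition 2.** *Let $K>N$. Every algorithm has an instance with $\Delta=\Omega(1/K)$ on which $R^1_T=\Omega(\log T)$ without attackers. On that instance, attackers can force $R^1_T\ge C/2$ for any $C\le T$.*

*Proof.* Use independent Bernoulli draws, and let arm $i$ be best for each player $i\ge2$. Player 1 has mean $1/2$ on arm 1, and mean $1/4$ or $3/4$ on arm $K$. Her other means are evenly spaced below $1/4$. In both instances $U_1$ is her best mean.

Suppose she pulls arm $K$ an expected $n$ times in the first instance. Her regret there is at least $n/4$. By the Bretagnolle–Huber inequality, her regrets in the two instances sum to at least $Te^{-n}/16$. One of them is therefore $\Omega(\log T)$. For the second claim, the attackers occupy every arm for $C$ rounds. ∎

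## 7 Discussion

We have shown that robustness to a selfish player requires no similarity between the players' means and no permanent punishment. It is also compatible with graceful degradation under adversarial collisions. Because collisions cannot be erased, a defender can always call a restart and have her report registered. The audit removes the incentive to abuse restarts.

Our polynomial factors and constants are much larger than those of RSD-GT on the instances that it covers. The bounds contain a term with $N!$, independent of $T$, and scoring all cards takes exponential time. Improving these costs is open, and we make no claim about coalitions of selfish players.

## References

- Abdulkadiroğlu, A., and Sönmez, T. (1998). Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica*.
- Ben-Or, M. (1983). Another advantage of free choice: Completely asynchronous agreement protocols. *PODC*.
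- Boursier, E., and Perchet, V. (2020). Selfish robustness and equilibria in multi-player bandits. *COLT*. arXiv:2002.01197.
- Feldman, P., and Micali, S. (1997). An optimal probabilistic protocol for synchronous Byzantine agreement. *SIAM Journal on Computing*.
- Fleischmann, H., Fragkia, K., and Berker, R. E. (2025). Beyond symmetry in repeated games with restarts. arXiv:2505.14847.
- Liu, L. T., Mania, H., and Jordan, M. I. (2020). Competing bandits in matching markets. *AISTATS*.
- Magesh, A., and Veeravalli, V. V. (2025). Heterogeneous multi-player multi-armed bandits robust to adversarial attacks. arXiv:2501.17882.
- Mahesh, S., Rangi, A., Xu, H., and Tran-Thanh, L. (2022). Multi-player bandits robust to adversarial collisions. arXiv:2211.07817.
- Newsome, J., Shi, E., Song, D., and Perrig, A. (2004). The Sybil attack in sensor networks: Analysis and defenses. *IPSN*.
- Radner, R. (1985). Repeated principal-agent games with discounting. *Econometrica*.
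- Rosenski, J., Shamir, O., and Szlak, L. (2016). Multi-player bandits: A musical chairs approach. *ICML*.
- Xu, R., Wang, H., Zhang, X., Li, B., and Cui, P. (2023). Competing for shareable arms in multi-player multi-armed bandits. *ICML*.

## Appendix A: Proofs

**Concentration.** Let $\Sigma$ be a sum of adapted indicators, and let $P$ be the sum of their conditional probabilities. Each of the bounds
$$P/2-L\le\Sigma\le2P+L \tag{2}$$
fails with probability at most $e^{-L}$. This follows from Markov's inequality applied to the supermartingales $\exp((1-1/e)P-\Sigma)$ and $\exp(\Sigma-(e-1)P)$. We always condition on the past and on the opponents' current actions.

**Unattacked epochs.** A claim about an unattacked epoch may be proved as if there were no attackers. To see this, run a copy of the epoch, with the same coins, in which the attackers' pulls have no effect. The selfish player can simulate the attackers, so the copy is a valid execution without them. Unless the real epoch is attacked, all players act identically in both, and $d$ earns at least as much in the copy.

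**The good event.** Each probabilistic claim below about one epoch fails with conditional probability $O(N|\mathcal X|e^{-L})=O(N/T^4)$. Two defenders draw equal tags in an epoch with probability at most $N^2/T^4$. Let $\mathcal G$ be the event that none of these failures occurs and that the confidence bounds in A.1 hold. Then $\mathbb P(\mathcal G^c)=O(1/T)$.

We count only complete epochs. The last incomplete epoch changes any reward by at most $B$.

### A.1 Proof of Lemma 1

By Hoeffding's inequality, the bound $|\hat\mu-\mu|\le\sqrt{2\log T/s}$ fails at a given checkpoint with probability at most $2T^{-4}$. It therefore holds for all defenders, arms and checkpoints with probability $1-O(1/T)$. Every index is then at least the true mean.

Let $s^*\le16\log T/\Delta^2$ be the first checkpoint above $8\log T/\Delta^2$. Call an arm *settled* for a defender once she has $s^*$ samples of it. Its index is then less than its mean plus $\Delta$.

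At the start of every epoch, a defender's card carries her current ranking. Suppose she errs by receiving $k$ when her best available arm is $k^\circ$. At most $N-1$ arms are taken, so $k^\circ$ is among her $N$ best arms. At the start of the epoch,
$$\mathrm{index}(k)\ge\mathrm{index}(k^\circ)\ge\mu_{k^\circ}\ge\mu_k+\Delta.$$
Thus $k$ was unsettled at that time. Every silent pull adds a sample, so each defender and arm contribute at most $s^*+B$ rounds to $W$.

A ranking changes only when two arms swap order and one of them is in the ranking. Fix a defender and a pair of arms. Let $G=O(\log(2/\Delta))$ be the number of checkpoints up to $s^*$. The pair has at most $2G$ updates at these checkpoints. Between such updates, while one arm is unsettled, its index is constant and the other index does not increase. This allows at most one swap. So the pair swaps at most $4G$ times until both arms are settled.

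Suppose both are settled. If either is among her $N$ best arms, the pair stays correctly ordered. Otherwise both lie below her $N$ best arms, and neither is in the ranking. Summing over pairs and defenders gives $J\le2NK^2G$. ∎

### A.2 Proofs for the roll call

**Existence of separating words.** Choose all letters independently and uniformly. For given cards, a round has the required property with probability at least
$$(1-1/K)(1-2/K)^{K-1}\ge\tfrac23\cdot\tfrac19=\tfrac2{27}.$$
By Chernoff's bound, fewer than $n_1/27$ rounds have it with probability at most $e^{-n_1/108}$. There are at most $e^{(N+1)L}<e^{n_1/108}$ choices of cards, so separating words exist.

**Proof of Lemma 2.** Fix a defender $i$, a card $y$ and a round. The conditional probability that $i$ gives $y$ a strike is as follows.

- Suppose the round counts towards $a(y)$. Defender $i$ listens on the post with probability $\rho/K$. At most one defender roams, so another defender lands there with probability at most $1/K+N\rho/K\le1/2$. The probability of a strike lies in $[\rho/(2K),\rho/K]$.
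- Suppose the post is another defender's post. A strike requires that defender to be listening, so its probability is at most $\rho^2/K$.
- In every other case there is no strike.

Hence $a(y)/2\le KP/(\rho n)\le a(y)+\rho$. Since $KL/(\rho n)=\rho$, inequality (2) gives
$$\mathrm{score}(y)\le2a(y)+3\rho,\qquad a(y)\le4\,\mathrm{score}(y)+4\rho.$$
If either quantity is at most $8^r\rho$, the other is at most $8^{r+1}\rho$. Take a union bound over $i$ and $y$. ∎

**Proof of Lemma 3.** We may assume there are no attackers. The argument applies first to the registration, and then to the audit of the resulting common list. By Lemma 2, all cards of $H$ have score level at most 1.

*No selfish player.* In the registration, separation gives every card outside $H$ a vacancy of at least $1/27>8^{10}\rho_1$. Its score level is therefore at least 10. In the audit there are no such cards. So every defender is firm, has a clear roll call, and returns $H$.

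*One selfish player.* At most one card outside $H$ has vacancy level at most 10. In the audit this is trivial. In the registration, $d$ covers at most one of two distinct posts, so any distinct $x,y\notin H$ satisfy
$$a(x)+a(y)\ge1/27>2\cdot8^{10}\rho_1.$$

Let $x$ minimize the vacancy outside $H$, and let $\ell$ be its level. Then $\ell$ is the $N$-th least vacancy level, so every defender has $|z-\ell|\le1$. Lemma 2 gives two facts.

- (a) If $\ell\le6$, every defender has $\mathrm{Top}(N)=H\cup\{x\}$ and a clear roll call. Indeed, these cards have score level at most 7, and all others have score level at least 10.
- (b) If $\ell\ge3$, every defender has $\mathrm{Top}(N-1)=H$, since all other cards have score level at least 2.

If all defenders are firm, then $\ell\le4$ and (a) finishes the proof.

Otherwise $\ell\ge3$. We claim that the verdict is common and equals some defender's initial vote. This is trivial for $N=2$. For $N\ge3$, fact (b) shows that there is exactly one first leader and one second leader.

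In the first stage of the vote, leaders with equal votes collide, so their votes never change. Leaders with different votes occupy two arms, and $d$ can cover only one. At least one leader then redraws, and they agree with probability $1/2$. They end this stage in agreement except with probability $2^{-KL}\le e^{-L}$. Their common value is one of their initial votes.

If that value is keep, arms 1 and 2 are never silent for a non-leader in the second stage. If it is drop, one of these arms is free of the leaders and of $d$ in each round. A given non-leader lands there alone with probability at least $K^{-1}(1-1/K)^{K-1}\ge1/(3K)$. She misses the verdict with probability at most $e^{-L}$. This proves the claim.

If the verdict is keep, some defender had $z\le5$. Then $\ell\le6$ and (a) applies. If the verdict is drop, some defender had $z\ge6$. Then $\ell\ge5$, nobody is firm, and all return $H$ by (b). ∎

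### A.3 Proof of Lemma 4

In a DESYNC epoch, each exploiting defender stays on one arm during the first block, while a restarting defender visits every arm. The resulting collision cannot be erased. Hence:

(∗) *A defender who exploits in a DESYNC epoch spends the next $Q$ epochs in the restart phase.*

Here we used that her list always contains her own card, so she cannot leave the restart phase before that card is ready.

1. By (∗), a stretch must follow a RESTART epoch. All defenders' cards were ready in that epoch, so the stretch is preceded by $Q$ RESTART epochs. This gives $A\ge QS$.

   All registrations in that epoch were clear. A card in one defender's $\mathrm{Top}(N)$ has score level at most 7 for her. By Lemma 2, even under attack, it has score level at most 9 for every other defender, and so belongs to that defender's $\mathrm{Top}(N)$. The lists therefore coincide, and each contains its owner's card.

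2. Suppose a DESYNC epoch follows an EXPLOIT epoch. Its restarting defenders are not ready, so by (∗) the next epoch is RESTART. There are at most $S$ such DESYNC epochs.

   Every other run of DESYNC epochs follows a RESTART epoch. That epoch is disturbed, since otherwise Lemma 3 makes all defenders decide alike. By (∗) and $Q>N$, no defender exploits twice within $N+1$ consecutive DESYNC epochs. Each such epoch has an exploiting defender, so the run has length at most $N$.

3. Without a selfish player, an undisturbed EXPLOIT epoch has no collision in its window. It has no silent inspection either, because the owner of card $c$ never inspects in round $c$ of a block. So it is followed by an EXPLOIT epoch, and $S\le D+1$.

   Each run of RESTART epochs after the first requires a disturbance, either in the last epoch of the previous run or between the two runs. There are thus at most $D+1$ runs. From the $Q$-th epoch of a run onward all defenders' cards are ready, and by Lemma 3 the first undisturbed such epoch ends the run. Hence $A\le(D+1)Q+D$. ∎

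### A.4 Proof of Theorem 1

Let $I$ count the inspections in EXPLOIT epochs. Within one stretch, their conditional probabilities sum to at most $NK^2\sum_{j\le T}2/(j+1)\le B$. With or without a selfish player,
$$\mathbb EI\le B\,\mathbb ES. \tag{3}$$

Without a selfish player, the common list in a stretch is $H$. Consider a round of a stretch that has no inspection or attack and is not counted in $W$. All pulls are silent, so nobody errs and the matching is $M^*_\sigma$. Every epoch contains all orders equally often. Therefore
$$R^i_T\le\mathbb E\big[B(A+Y+1)+W+I+C\big]+O(1).$$
By Lemmas 1 and 4 and inequality (3), this is $O\big(NK\log T/\Delta^2+(D+1)QB\big)=O(\varepsilon_C)$. ∎

### A.5 Proofs for the selfish player

Write $U=U_d$ and $\mu=\mu^d_{(1)}$. Let $U^-$ be the average value of $d$ over the orders in which she is last. In position $p$ she gets at least her $p$-th best arm. For a fixed relative order of the others, her value is $\mu$ in the first position and does not increase with her position. Hence
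$$U\ge\frac1N\sum_{p\le N}\mu^d_{(p)},\qquad U\ge\frac{\mu}{N}+\Big(1-\frac1N\Big)U^-. \tag{4}$$

**Proof of Lemma 5.** If $d$ collides or stays quiet, she earns zero, whereas $\mu^d_{M^*_\sigma(d)}\ge\mu^d_{(N)}\ge\Delta_0$.

If she is alone, all defenders' pulls are silent. The round is not counted in $W$, so no defender errs. Her predecessors therefore hold their arms in $M^*_\sigma$, and her arm is one of those they leave available. It is either $M^*_\sigma(d)$ or worse by at least $\Delta$. ∎

**Proof of Lemma 6.** We may assume there are no attackers. By Lemma 3, there are two cases for the list used in the payout.

*Case 1: the list is $H$.* By (1), the number of unscheduled rounds is
$$n_0=9KL+n_1+2n_2\le3n_2\le B/N.$$
In each of the $n_2$ rounds of uniform play, $d$ earns zero with conditional probability at least $1/K$. By (2), this happens at least $n_2/(2K)-L\ge m$ times. The scheduled rounds consist of complete cycles with $d$ last. By Lemma 5, she earns at most
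$$n_0\mu-m\mu+(B-n_0)U^-+W'.$$
Since $n_0\le B/N$ and $U^-\le\mu$, the second inequality of (4) gives the claim.

*Case 2: the list is $H\cup\{x\}$.* By Lemma 3, $x$ has vacancy at most $8^6\rho_2$ in the audit. Consider the $n_2$ rounds of the audit before its vote. Define the *nominal arm* of $d$ as follows.

- If $x$ has a post, it is that post.
- If $x$ roams, it is the arm that $d$ pulls, provided this is not a defender's post. Otherwise there is none.

Among the $NK$ pairs $(r,s)$, a fixed arm is the post of $x$ for $N-1$ pairs. For $K-N+1$ pairs, $x$ roams and the arm is nobody's post. So each arm is nominal in at most $n_2/N$ rounds. By the first inequality of (4), the means of the nominal arms sum to at most $n_2U$.

Her actual reward exceeds the nominal mean, by at most $\mu$, only in two kinds of round:

- She is away from the post of $x$. Posts in the audit are distinct, so this happens at most $8^6\rho_2n_2$ times.
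- Card $x$ roams and she pulls the post of a defender who is listening. By (2), this happens at most $2\rho_2n_2+L$ times.

On the other hand, the post of $x$ is her best arm in $(N-1)n_2/(NK)\ge n_2/(2K)$ rounds. In each of them the roaming defender lands there with probability $1/K$. By (2), this happens at least $n_2/(4K^2)-L$ times. In such a round we may replace the nominal mean $\mu$ by zero, since either she collides or her absence is already counted above.

Her reward over these $n_2$ rounds is thus at most
$$n_2U-\mu\Big(\frac{n_2}{4K^2}-(8^6+2)\rho_2n_2-2L\Big)\le n_2U-\frac{\mu n_2}{5K^2}=n_2U-2m\mu.$$
By Lemma 5, the payout gives her at most $3Nn_2U+W'$. By (1), the remaining $9KL+n_1$ rounds give her at most $m\mu$. Adding the three bounds proves the lemma. ∎

**Proof of Theorem 2.** Let $F$ count the regular rounds of EXPLOIT epochs in which $d$ is not alone on $M^*_\sigma(d)$. We apply Lemma 5 to the EXPLOIT epochs, as Lemma 4(1) allows, and Lemma 6 to the unattacked RESTART epochs. Every other epoch gives her at most $\mu B$. On $\mathcal G$,
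$$\mathrm{Rew}_d\le TU+W+\mu(I+C)-\Delta_0F-m\mu(A-D)+\mu B(D+Y+1).$$
Use $Y\le S+ND$ and (3). The terms involving $S$ then total $2\mu B\,\mathbb ES$. By Lemma 4(1) and (1), $2BS\le2BA/Q\le mA/2$ on $\mathcal G$. The event $\mathcal G^c$ contributes $O(1)$. We obtain
$$\Delta_0\,\mathbb EF+\frac{m\mu}{2}\,\mathbb EA\le R^d_T+O(\varepsilon_C). \tag{5}$$
The left side is nonnegative, which proves the theorem. ∎

**Proof of Theorem 3.** In a stretch, let $c$ be the number of the card outside $H$. Call a triple $(c,k,k')$ *false* if $\mu^d_k<\mu^d_{k'}$.

Consider a regular round of the stretch that is not counted in $F$. No defender errs, and $d$ is alone on $k'=M^*_\sigma(d)$. If card $c$ is assigned $k'$, the matching is $M^*_\sigma$ and every defender earns her benchmark reward. Otherwise card $c$ is assigned a worse arm $k$ and $k'$ is unassigned, so $(c,k,k')$ is false. Let $Z$ count the rounds of this second kind. Then
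$$R^i_T\le\mathbb E\big[B(A+Y+1)+W+I+F+Z\big]+O(1). \tag{6}$$

Let $V$ count the pairs consisting of a false triple and a block in which it is due. In each stretch, we count up to and including the block of the first silent inspection of card $c$. Such an inspection makes the current epoch the last of the stretch. Every epoch has at least as many complete cycles outside its alarm window as inside it. Hence
$$Z\le BS+2KV.$$

Fix a stretch that starts with a common list $H\cup\{x\}$, and fix a false triple. Define a potential $\Phi$ that starts at 1 and equals $j+1$ after the $j$-th due block. Set it to zero at the first silent inspection of card $c$.

Consider round $c$ of the $j$-th due block, with $\Phi=j$ beforehand. If $d$ is present on $k$, then $\Phi$ increases by at most 1. If she is absent, an inspection occurs with probability at least $2/(j+1)$ and is silent. The expected new potential is then at most
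$$(j+1)\Big(1-\frac2{j+1}\Big)=j-1.$$
Since $\Phi\ge0$, optional stopping shows that the expected number of absences is at most one more than the expected number of presences.

A round with a presence is either irregular or counted in $F$. Otherwise no defender errs and $k$ is her best available arm, although the better arm $k'$ is available. Each round is a presence for at most $K$ false triples, and each stretch has at most $K^2$ false triples. Therefore
$$\mathbb EV\le K^2\,\mathbb ES+2K\,\mathbb E[W+I+F]+O(K).$$

Substitute this into (6), and use (3), $Y\le S+ND$ and $S\le A/Q$. This gives
$$R^i_T\le O\big(K^2\,\mathbb EF+B\,\mathbb EA+K^2\varepsilon_0\big).$$
Finally, $B\le40NK^2m$ and $\mu\ge\Delta_0$. Multiplying by a sufficiently small absolute constant times $\Delta_0/(NK^2)$ and applying (5) proves the theorem. ∎

## Appendix B: Removing the Assumptions on $N$ and $K$

**Unknown $N$.** In the model of Boursier and Perchet, there are no attackers and every player pulls an arm in every round. There, the defenders can first estimate $N$ as in Rosenski et al. (2016), by pulling uniformly random arms.

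Whatever $d$ does, a defender hears silence with conditional probability exactly $(1-1/K)^{N-1}$. For different $N\le K$, these values differ by at least $1/(eK)$. By Hoeffding's inequality, $O(K^2\log T)$ rounds reveal $N$ to all defenders with probability $1-O(1/T)$. This cost is absorbed in $\varepsilon_0$, so Corollary 1 holds without knowledge of $N$.

**Two arms.** Let $N=K=2$ and $T\ge3$. Choose the registration words so that, for any distinct cards $x,y,h$, we have $w_x(t)=w_h(t)\ne w_y(t)$ in at least $n_1/27$ rounds. Random words have this property with positive probability, as in A.2, and it suffices for Lemma 3 without a selfish player.

With a selfish player there is only one defender. Her registration trivially returns a common list $H$ or $H\cup\{x\}$. Its clarity is not needed, because DESYNC epochs cannot occur. The proof for the audit does not use separation.

In Lemma 2, a vacant post and a second, roaming defender never occur together, so the term $1/K$ drops out. The remaining proofs are unchanged.
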